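# Leasing Before Sensing Costs at Most Half a Nat per Slot over Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive virtual network operator obtains channels by sensing and by leasing, and then water-fills a fixed power budget over them. We ask how much it loses by signing its leases before the sensing results are known. Suppose that the sensing plan is fixed in advance and its outcomes are independent across channels. We prove that the expected rate, net of leasing payments, falls by at most $1/2$ nat per slot in total. This holds for any number of channels, gains, prices and sensing errors. An explicit leasing rule meets the bound, and the constant is best possible. If independence holds only between blocks of at most $b$ channels, the sharp constant is $b/2$. Under a common leasing price, an operator that chooses among $k$ prearranged leases after sensing has worst-case loss $\Theta(b/k^2)$. Both laws carry over to long-run profit when network states are i.i.d. over time.

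## 1 Introduction

An operator without a spectrum license has two ways to obtain channels. It can sense a licensed band and use the channels that appear idle, or it can lease channels from their owner. Sensing has a random yield. Leasing has a certain yield, but is usually more expensive. A cognitive mobile virtual network operator does both, so it must decide in which order to act.

The two basic models of this operator use different orders. Duan, Huang and Shou [2] let it sense first and lease to cover the shortfall. They argue that an operator deciding both at once would tend to lease too much. Li, Huang and Li [1] study a dynamic OFDM network in which the operator does decide both at once, and only the power allocation reacts to the sensing results. Neither paper measures what the early commitment costs.

One might expect this cost to grow with the network, since the number of idle channels among $n$ fluctuates by order $\sqrt n$. We show that in the model of [1] it is bounded, and we find its exact worst case. Throughout, the operator chooses what to sense at the start of the slot. Our results are as follows.

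- *A sharp constant:* With independent sensing outcomes, early leasing loses at most $1/2$ nat (about $0.72$ bit) per slot over all channels together. No smaller constant is valid. With independent blocks of at most $b$ channels, the sharp constant is $b/2$.
- *An explicit policy:* The bound is met by leasing to cover the expected shortfall, rounded by at most one channel. No safety margin is needed.
- *The value of partial flexibility:* If leased channels have a common price, a menu of $k$ leases reduces the worst-case loss to $\Theta(b/k^2)$, whatever the size of the network.
- *Long-run profit:* With i.i.d. network states, queue stability and collision constraints, early leasing costs at most $bq_{\max}/2$ per slot. Here $q_{\max}$ is the highest retail price per nat. This bound is also sharp.

Section 2 reviews related work. Sections 3 and 4 give the model and the problem. Section 5 presents the early leasing policy, and Section 6 treats menus. Section 7 gives the lower bound and the long-run result, and Section 8 concludes. The longer proofs are in the appendices.

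## 2 Related Work

The relevant literature falls into two groups.

The first concerns sensing and resource allocation. The closest works are [1] and [2]. The comparison of timings in [2, Sec. 2.3] is qualitative. Chung et al. [3] choose which channels to sense under an average power constraint, by water-filling against expected availability. Ewaisha and Tepedelenlioğlu [4] and Gan et al. [5] study sequential sensing. References [3]–[5] have no leasing decision.

The second group concerns the value of adaptivity. Thekumparampil et al. [6] proved that the water-filling rate is submodular. For monotone submodular functions, Agrawal et al. [7] bound the correlation gap by a constant factor, and Bradac et al. [8] do the same for the adaptivity gap of probing. Barman et al. [9] obtain tight factors for concave coverage by comparison with Poisson variables. A constant-factor guarantee permits a loss proportional to the total rate. Our bound is additive and does not depend on the instance.

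We borrow several ideas. Bounding the value of information through a mean-value problem is classical [10]. Yu and Cioffi [11] use duality gaps to bound losses in water-filling. The Poisson comparison is the one used in [9], the nonuniform grid behind our menus is a standard quantization device [12], and the long-run argument is the drift-plus-penalty method of [13] as applied in [1]. Duality and the Poisson comparison alone do not give the constant $1/2$, as Section 5.3 explains.

## 3 System Model

We use the single-queue downlink of [1], with a more general sensing band. There are finitely many channels. Channel $i$ has a gain $h_i>0$, known at the start of the slot. Rates are in nats.

### 3.1 Imperfect Spectrum Sensing

A **sensing plan** specifies the channels to sense and the sensing technology. It gives each sensed channel a random **weight** $w_i\in[0,1]$. The weight is the posterior probability that the channel is idle if it is reported idle, and zero otherwise. We write $\xi$ for the resulting collection of weighted channels. It takes finitely many values.

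We assume that the sensed channels split into **blocks** of at most $b$ channels, and that the outcomes of different blocks are independent. Dependence within a block is arbitrary. Idle probabilities and error rates may differ between channels. The model of [1] has $b=1$.

### 3.2 Spectrum Leasing

A channel $i$ in the leasing band $\mathcal B^l$ has weight $1$ and price $c_i\ge0$, measured in units of rate. Channels are leased whole. We assume $\mathcal B^l\ne\emptyset$, since otherwise there is nothing to decide.

### 3.3 Power Allocation

After sensing, the operator divides a power budget $P>0$. A collection $S$ of weighted channels yields the expected rate
$$W(S)=\max\Big\{\sum_{i\in S}w_i\ln(1+h_ip_i):\ p_i\ge0,\ \sum_{i\in S}p_i\le P\Big\}.$$

### 3.4 Demand, Queue and Collisions

This part is needed only in Section 7.2. In slot $t$ the operator observes the gains, a common leasing price $C^l(t)$, and a market state. These form an i.i.d. sequence with finitely many values. Primary activity is also i.i.d. over time and independent of this sequence.

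The operator sets a retail price $q(t)\in[0,q_{\max}]$ and an admission decision $O(t)\in\{0,1\}$. The demand $A(t)\le A_{\max}$ has a law determined by the price and the market state. With service rate $r(t)$ and $Q(0)=0$, the queue follows
$$Q(t+1)=(Q(t)-r(t))^++O(t)A(t).$$
The profit $R(t)$ is $q(t)O(t)A(t)$ minus the sensing and leasing payments.

Let $\chi_i(t)=1$ if channel $i$ is busy but reported idle, and $\chi_i(t)=0$ otherwise. A policy is **feasible** if the time average of $\mathbb EQ(t)$ is finite and that of each $\mathbb E\chi_i(t)$ is at most a given level $\eta_i$.

## 4 Problem Formulation

Fix a slot and a sensing plan. Leasing $T\subseteq\mathcal B^l$ gives the **net rate**
$$F(\xi,T)=W(\xi\cup T)-\sum_{i\in T}c_i.$$
Sensing costs and collisions depend only on the plan, so we omit them here. With $c_i=VC^l(t)/Q(t)$, where $V$ is the control parameter of [1], maximizing $\mathbb EF$ is the leasing part of the per-slot problem in that paper.

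Suppose the operator fixes a menu $\mathcal M$ of at most $k$ lease sets before sensing, and picks one afterwards. Define
$$\Pi_k=\max_{|\mathcal M|\le k}\ \mathbb E\max_{T\in\mathcal M}F(\xi,T),\qquad \Pi_\infty=\mathbb E\max_{T\subseteq\mathcal B^l}F(\xi,T).$$
Thus $\Pi_1$ is the value of **early leasing**, the order in [1], and $\Pi_\infty$ is the value of **late leasing**, the order in [2].

We seek the worst case of $\Pi_\infty-\Pi_k$. Our upper bounds hold for every sensing plan. They therefore also hold when each operator chooses its own best plan.

**Normalization.** Dividing all weights and prices by $b$ divides $F$ by $b$. We describe the policies and prove the upper bounds in these units. Each block then has total weight at most $1$, and the leasing channels have a common weight at most $1$.

## 5 Early Leasing Policy

### 5.1 Pricing the Power Budget

For a power price $\lambda>0$, define the **surplus** and the **load** of channel $i$ by
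$$\phi_i(\lambda)=\max_{p\ge0}\{w_i\ln(1+h_ip)-\lambda p\},\qquad x_i(\lambda)=(w_i-\lambda/h_i)^+.$$
The load is $\lambda$ times the maximizing power. Write $\phi_S$ and $x_S$ for sums over $S$.

We have $\phi_S'=-x_S/\lambda$, and $x_S$ is nonincreasing. Hence $\phi_S$ is convex both in $\lambda$ and in $\ln\lambda$, and
$$\phi_S(u\lambda)\ge\phi_S(\lambda)-x_S(\lambda)\ln u\qquad(u>0).\tag{1}$$
Lagrange duality gives
$$W(S)=\inf_{\lambda>0}\{\lambda P+\phi_S(\lambda)\}.\tag{2}$$

For $m>0$ and $z\ge0$, let
$$\psi_m(z)=z\ln\frac zm-z+m=\sup_{u>0}\{z\ln u-m(u-1)\}.\tag{3}$$
Put $\psi_m^+(z)=\psi_m(z)\mathbf 1_{z>m}$ and $\psi_m^-(z)=\psi_m(z)\mathbf 1_{z<m}$. All three functions are convex.

Call a lease set **$\lambda$-optimal** if it maximizes $\sum_{i\in T}(\phi_i(\lambda)-c_i)$.

**Proposition 1 (Regret Bound).** *Let $T$ be $\lambda$-optimal, and put $m=\lambda P$, $X=x_\xi(\lambda)$ and $y=x_T(\lambda)$. For every outcome $\xi$ and every lease set $T'$,*
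$$F(\xi,T')-F(\xi,T)\le\psi_m(X+y)-\psi_m^+(X).\tag{4}$$

*Proof.* By (2),
$$\ell(S):=m+\phi_S(\lambda)-W(S)=\sup_{u>0}\int_1^u\Big(\frac{x_S(v\lambda)}v-m\Big)dv.$$
By (1) and (3), $0\le\ell(S)\le\psi_m(x_S(\lambda))$. Since $T$ is $\lambda$-optimal, the left side of (4) is at most $\ell(\xi\cup T)-\ell(\xi\cup T')$. This proves (4) when $X\le m$.

Now let $X>m$. For $S\supseteq\xi$ the integrand is positive on $(0,1]$, so only $u\ge1$ matters. Adding channels raises the integrand, so $\ell(\xi\cup T')\ge\ell(\xi)$. Put
$$f(u)=X\ln u-m(u-1),\qquad g(u)=\int_1^u\frac{X-x_\xi(v\lambda)}v\,dv.$$
The function $g$ is nondecreasing for $u\ge1$, and
$$\ell(\xi)=\sup_{u\ge1}(f-g),\qquad \ell(\xi\cup T)\le\sup_{u\ge1}(f-g+y\ln u).$$
Let $u_0=X/m$, so that $f(u_0)=\psi_m(X)$. Then
$$f(u)-g(u)+y\ln u-\ell(\xi)\le
\begin{cases}f(u)+y\ln u-f(u_0),&u\ge u_0,\\ y\ln u_0,&1\le u\le u_0.\end{cases}$$
The second bound equals the first at $u=u_0$. By (3), both are at most $\psi_m(X+y)-\psi_m(X)$. ∎

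### 5.2 Mean-Load Leasing (MLL) Policy

Define
$$\Psi(\lambda)=\lambda P+\sum_{i\in\mathcal B^l}(\phi_i(\lambda)-c_i)^+.$$
This function is convex and tends to infinity at both ends of $(0,\infty)$. Choose $\lambda$ to minimize $\Psi+\mathbb E\phi_\xi$, and put
$$m=\lambda P,\qquad X=x_\xi(\lambda),\qquad s=\mathbb EX,\qquad L=m-s.\tag{5}$$
Thus $L$ is the expected shortfall in load.

Take one-sided derivatives at the minimum. They show that $L$ is at least the load of $\{i\in\mathcal B^l:\phi_i(\lambda)>c_i\}$ and at most the load of $\{i\in\mathcal B^l:\phi_i(\lambda)\ge c_i\}$. Adding the tied channels one at a time gives $\lambda$-optimal sets $T_-\subseteq T_+$ that differ by at most one channel and have loads
$$L-\theta\quad\text{and}\quad L+d,\qquad\text{where }\theta,d\ge0,\quad\theta+d\le1.$$

**Algorithm 1 (MLL).**

1. If $L\ge1/2$ and $d\le0.85$, lease $T_+$.
2. Otherwise, if $L\ge0.52$, lease $T_-$.
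3. Otherwise, choose randomly between $T_-$ and $T_+$ so that the expected leased load is $L$.

The policy needs one scalar convex minimization. It uses only $b$ and the marginal law of each sensing outcome, besides the known gains, prices and power budget.

### 5.3 Intuitions behind the MLL Policy

Near $z=m$ we have $\psi_m(z)\approx(z-m)^2/(2m)$, and independence gives $\operatorname{Var}X\le s\le m$. This suggests a loss of $1/2$. However, the approximation can err in the wrong direction. A Poisson variable $N$ of mean one has $\mathbb E\psi_1(N)=0.573\ldots$, and whole channels add a rounding error.

Two different effects restore the constant. If the operator leases about half a unit of load or more, this certain load reduces the fluctuations enough. If it leases less, we use the negative term in (4). When sensing alone overloads the power budget, the late operator suffers too, because it cannot lease a negative amount.

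### 5.4 Performance of the MLL Policy

**Theorem 1.** *Suppose the sensing outcomes are independent between blocks of at most $b$ channels. For any gains, leasing prices and power budget, the expected net rate of the MLL policy is at least $\Pi_\infty-b/2$ in the original units. In particular,*
$$\Pi_\infty-\Pi_1\le b/2.$$

The proof is in Appendix A.

## 6 Leasing Menus

Suppose now that all leasing channels have the same price, as in [1]. The best lease of a given size then consists of the channels with the largest gains. A menu is simply a list of sizes.

**Theorem 2.** *There is a universal constant $C$ with the following property. Under the assumption of Theorem 1 and a common leasing price,*
$$\Pi_\infty-\Pi_k\le Cb/k^2\qquad\text{for every }k\ge1.$$

So $O(\sqrt{b/\varepsilon})$ prearranged sizes bring the operator within $\varepsilon\le b$ of late leasing, however many channels there are. The proof, in Appendix B, summarizes the sensing outcome by one number and quantizes it. It gives a large value of $C$, which we have not tried to optimize.

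## 7 Sharpness and Long-Run Profit

### 7.1 A Worst-Case Network

**Theorem 3.** *For all integers $b,k\ge1$ and every $\varepsilon>0$, there is a network with independent blocks of size $b$ in which*
$$\Pi_\infty-\Pi_k\ge\frac b{2k^2}-\varepsilon.$$
*The network has equal gains, a common idle probability, a common leasing price, and free, perfect sensing. The bound holds even when each operator chooses its own sensing plan.*

The proof is in Appendix C. For $b=1$ the network belongs to the model of [1]. Theorems 1–3 show that the worst-case loss is exactly $b/2$ for $k=1$, and is $\Theta(b/k^2)$ under a common leasing price.

### 7.2 Long-Run Profit

Let $\overline R_k^*$ be the supremum of time-average expected profit over feasible policies that use a menu of at most $k$ leases in each slot. The optimum studied in [1] is $\overline R_1^*$. Let $\overline R_\infty^*$ be the corresponding value for late leasing, and put $\Gamma_k=\min\{b/2,\,Cb/k^2\}$.

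**Theorem 4.** *Consider the i.i.d. model of Section 3.4, with independent blocks of at most $b$ channels.*

*(a) We have $\overline R_\infty^*-\overline R_k^*\le q_{\max}\Gamma_k$. Moreover, for every $V>0$ there is a feasible policy with menus of at most $k$ leases, queue length at most $Vq_{\max}+A_{\max}$, and average profit at least*
$$\overline R_\infty^*-q_{\max}\Gamma_k-O(1/V).$$

*(b) For every $\varepsilon>0$, some network has $\overline R_\infty^*-\overline R_k^*\ge bq_{\max}/(2k^2)-\varepsilon$.*

The proof is in Appendix D.

The policy in (a) optimizes the sensing plan and the menu exactly, and we make no claim about the running time of that step. In particular, we do not use the threshold rule for sensing channels in [1, Prop. 1], which can fail when their virtual costs differ. For example, take $P=Q/V=1$ and two almost perfectly available channels with (gain, virtual cost) equal to $(1,\tfrac12)$ and $(100,\ln100)$. That rule ranks the second channel higher, but selecting only the first is optimal.

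## 8 Conclusion

With independent channels and a sensing plan fixed at the start of the slot, waiting for the sensing results before leasing is worth at most half a nat per slot. This bound is exact in the worst case. It grows with the size of the correlated blocks, but not with the number of channels.

Two questions remain open. One is the exact worst-case loss for each $k\ge2$; Appendix C suggests $b/2$ times the optimal $k$-level quantization error of a standard Gaussian variable. The other is the rate of decay in $k$ when leasing prices differ between channels.

## Appendix A: Proof of Theorem 1

We work in normalized units, so the target is $1/2$. Let $N_s$ be a Poisson variable of mean $s$.

The variable $X$ in (5) is a sum of independent block loads in $[0,1]$. Hence, for every convex $f$,
$$\mathbb Ef(X)\le\mathbb Ef(N_s).\tag{6}$$
Indeed, replacing each summand by a Bernoulli variable with the same mean can only increase $\mathbb Ef$. For sums of independent Bernoulli variables, (6) is standard [9, Lemma 2.2].

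Taylor's formula gives
$$\psi_a(z)=(z-a)^2\int_0^1\frac{1-t}{a+t(z-a)}\,dt\ \le\ \frac{(z-a)^2}a.\tag{7}$$
In particular, $\psi_{a+y}(z+y)$ is nonincreasing in $y\ge0$.

### A.1 A Large Leased Load

**Lemma 1.** *Let $Z\ge0$, $a>0$ and $0<M=\mathbb E(Z-a)^2<\infty$. Then $f(y)=\mathbb E\psi_{a+y}(Z+y)$ satisfies $1/f(y)\ge1/f(0)+2y/M$ for $y\ge0$.*

*Proof.* By (7), $f(y)=\int(y+v)^{-1}\nu(dv)$ for a measure $\nu$ on $(0,\infty)$ of mass $M/2$. Cauchy–Schwarz gives $f^2\le-(M/2)f'$. Thus $(1/f)'\ge2/M$. ∎

**Lemma 2.** *Let $\alpha=\frac12\ln2$. If $L>0$, $\psi_L(y)\le1/2$ and $(y-L)^2\le y-\alpha$, then*
$$\mathbb E\psi_{s+L}(N_s+y)\le1/2\qquad\text{for all }s\ge0.$$

*Proof.* The case $s=0$ is a hypothesis, so let $s>0$. We first prove
$$\mathbb E\psi_{s+\alpha}(N_s+\alpha)\le1/2.\tag{8}$$
We have
$$\psi_a(z)=\int_0^\infty\big[e^{-tz}-e^{-ta}+t(z-a)e^{-ta}\big]\frac{dt}{t^2},$$
because both sides vanish to first order at $z=a$ and have second derivative $1/z$. By Tonelli's theorem, the left side of (8) equals
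$$\int_0^\infty e^{-\alpha t}\big[e^{-s(1-e^{-t})}-e^{-st}\big]\frac{dt}{t^2}=\int_0^\infty se^{-su}G(u)\,du,$$
where
$$G(u)=\int_u^{t_u}e^{-\alpha t}\frac{dt}{t^2}=\int_{1/t_u}^{1/u}e^{-\alpha/v}\,dv.$$
Here $t_u=-\ln(1-u)$ for $u<1$, and $t_u=\infty$ otherwise. It suffices to show $G\le1/2$. Since $G$ is continuous and decreases on $[1,\infty)$, we may assume $u<1$.

Put $v_0=1/t_u$ and $g=1/u-v_0$. The density on $[0,1]$ proportional to $e^{t_uz}$ has mean $g$ and variance $g(1-g)-v_0(2g-1)$. So $1/2<g<1$. Since the variance is nonnegative, the midpoint $\bar v=v_0+g/2$ satisfies
$$\alpha<\frac1{2u}\le\bar v\le\frac g{2(2g-1)}.$$

The function $e^{-\alpha/v}$ is convex on $[0,\alpha/2]$ and concave afterwards. Its tangent at $\bar v$ is nonnegative at $0$, so this tangent lies above the whole graph. Therefore $G(u)\le ge^{-\alpha/\bar v}$. As $z\ln z/(z-1)$ is increasing,
$$\bar v\ln(2g)\le\frac14\cdot\frac{2g\ln(2g)}{2g-1}\le\frac{\ln2}2=\alpha.$$
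Thus $G(u)\le1/2$, and (8) follows.

Now write
$$\mathbb E\psi_{s+L}(N_s+y)=\mathbb E\psi_{s+y}(N_s+y)+\psi_{s+L}(s+y).$$
Apply Lemma 1 to (8) with shift $y-\alpha$, and to $\psi_L(y)\le1/2$ with shift $s$. (If $y=L$, the second term is zero.) The sum is at most
$$\frac s{2(s+y-\alpha)}+\frac{(y-L)^2}{2(s+(y-L)^2)}\le\frac12.\qquad∎$$

### A.2 A Small Leased Load

**Lemma 3.** *For every $m>0$ there are $K>0$ and $\tau\in(0,1]$ such that $\psi_m^-(j)\le K(1-\tau)^j$ for all integers $j\ge0$, where $0^0=1$. They can be chosen so that:*

- *if $m\le1$, then $K=m$ and $\tau=1$;*
- *if $m\ge1$, then $Ke^{-m\tau}=1/e$;*
- *if $1\le m\le2$, then $\tau=(1+\ln m)/m$.*

*Proof.* The case $m\le1$ is immediate. Let $m>1$ and $f=\ln\psi_m$ on $[0,m)$.

With $t=\ln(m/z)$, we have $\psi_m(z)=z(e^t-1-t)$, and $f''(z)$ has the sign of $e^t-1-t-t^2$. The ratio $(e^t-1-t)/t^2$ is increasing, so $f$ is first convex and then concave in $z$. At $t=3/2$ we have $1<e^t-1-t<t^2$. Hence, for $t>0$,
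$$e^t-1-t\le1\quad\Longrightarrow\quad e^t-1-t\le t^2,\tag{9}$$
and such points lie in the concave part. We also use $\ln v\le(v-1)/\sqrt v$ for $v\ge1$.

*Case 1: $p:=\psi_m(1)\le1$.* This includes $m\le2$. With $t=\ln m$, (9) gives $t\ge\sqrt p$. Therefore $\ln(1/p)\le t(1-p)/p$, which says $f'(1)\le f(1)-f(0)$. By concavity on $[1,m)$, the line through $(0,f(0))$ and $(1,f(1))$ lies above $f$ there. Take $K=m$ and $1-\tau=p/m$. Then $m\tau=1+\ln m$.

*Case 2: $\psi_m(1)>1$.* Choose $z_0\in(1,m)$ with $\psi_m(z_0)=1$, and put $t=\ln(m/z_0)$. By (9), $z_0$ lies in the concave part and $t\sqrt{z_0}\ge1$. The tangent to $f$ at $z_0$ is $t(z_0-z)$. It lies above $f$ at zero, because
$$f(0)=t+\ln z_0\le t+t(z_0-1).$$
It therefore lies above $f$ everywhere. Take $K=e^{tz_0}$ and $1-\tau=z_0/m$. Then $Ke^{-m\tau}=e^{-\psi_m(z_0)}=1/e$. ∎

**Lemma 4.** *In (5), suppose $L\le0.52$. If $B$ is a Bernoulli variable of mean $L$, independent of $X$, then*
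$$\mathbb E[\psi_m(X+B)-\psi_m^+(X)]\le1/2.$$

*Proof.* Split the expectation as $I_-+I_+$, where
$$I_-=\mathbb E\psi_m^-(X+B),\qquad I_+=L\,\mathbb E[\psi_m^+(X+1)-\psi_m^+(X)].$$

Let $\vartheta(v)=e^v(1-v)$. For $v\ge0$ it is decreasing and at most $1-v^2/2-v^3/3$. By (6) and Lemma 3,
$$I_-\le Ke^{-s\tau}(1-L\tau)=Ke^{-m\tau}\vartheta(L\tau).\tag{10}$$

Let $U$ be an independent uniform variable on $[0,1]$, and put $Z=(X+U)/m$. Then
$$I_+=L\,\mathbb E\ln^+Z,\qquad \mathbb EZ=1+\frac{1/2-L}m,\qquad \operatorname{Var}Z\le\frac{m-L+1/12}{m^2}.$$

*Case 1: $m\le1$.* Put $\beta=L(1/2-L)\le1/16$. The inequality $\ln^+z\le z/e$ gives
$$e(I_-+I_+)\le me^{1-m}\vartheta(L)+L+\beta/m.\tag{11}$$

If $m\le1/2$, then $L\le m$ gives $L+\beta/m\le1/2$. So (11) is at most $(\sqrt e+1)/2<1.325$.

If $1/2\le m\le1$, put $v=1-m$. Then $me^{1-m}\le1-v^2/2$, $\vartheta(L)>0.8$ and $\beta/m\le\beta+v/8$. So (11) is at most
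$$\Big(1+\tfrac32L-\tfrac32L^2-\tfrac13L^3\Big)+\Big(\tfrac v8-0.4v^2\Big)<1.342+0.010.$$
The cubic has its maximum at $L=(\sqrt{15}-3)/2$. Both bounds are below $e/2=1.359\ldots$.

*Case 2: $m\ge1$.* We use $\ln^+z\le0.3(z-1/3)^2$. To check this, note that $0.3(z-1/3)^2-\ln z$ is convex, and its minimum, at $z=(1+\sqrt{61})/6$, exceeds $0.002$. It follows that
$$I_+\le0.3L\Big[\frac49+\frac{5-4L}{3m}+\frac{L^2-2L+1/3}{m^2}\Big].\tag{12}$$
The derivative of the bracket with respect to $1/m$ is at least $0.97-0.88>0$. So the bracket decreases in $m$.

If $m\ge2$, then $I_-\le1/e$ and
$$I_+\le0.3L\Big(\frac{49}{36}-\frac76L+\frac14L^2\Big)<0.129.$$
This cubic is increasing on $[0,0.52]$, so it suffices to evaluate it at $0.52$.

If $1\le m\le2$, then $\tau\ge(1+\ln2)/2$, and (10) gives $I_-\le1/e-0.13L^2-0.07L^3$. Adding (12) at $m=1$, we obtain
$$I_-+I_+\le\frac1e+\frac{11}{15}L-1.13L^2+0.23L^3<\frac1e+0.129.$$
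The cubic has its maximum on $[0,0.52]$ at $L=0.365\ldots$.

Since $1/e+0.129<1/2$, the lemma follows. ∎

### A.3 Completing the Proof

Let $Y$ be the load leased by Algorithm 1. It is independent of $X$. By Proposition 1, it suffices to show
$$\mathbb E[\psi_m(X+Y)-\psi_m^+(X)]\le1/2.\tag{13}$$
In Steps 1 and 2 we drop $\psi_m^+$ and use (6), so we need only check the hypotheses of Lemma 2.

*Step 1 of the algorithm.* Here $y=L+d$, $L\ge1/2$ and $1/2+d\le1.35<e/2$. Therefore
$$\psi_L(y)\le\psi_{1/2}(1/2+d)\le\psi_{1/2}(e/2)=1/2,\qquad d^2\le d\le y-\alpha.$$

*Step 2.* Here $d>0.85$, so $\theta<0.15$, and $y=L-\theta$. By (7), $\psi_L(y)\le\theta^2/L<1/2$. Also $\theta^2+\theta<0.1725<0.52-\alpha$, which gives $\theta^2\le y-\alpha$.

*Step 3.* Here $L<0.52$, and either $L<1/2$ or $\theta<0.15$. In both cases $\theta\le\min\{L,1-L\}$. Hence
$$\mathbb EY=L,\qquad \operatorname{Var}Y=\theta d\le\theta(1-\theta)\le L(1-L).$$

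Condition on $X$ and put $f(u)=\psi_m(X+u)$. Let $g$ be the quadratic with $g(0)=f(0)$, $g(1)=f(1)$ and $g'(1)=f'(1)$. It is convex because $f$ is. For $u\ge0$, the interpolation remainder is
$$f(u)-g(u)=\tfrac16f'''(\zeta)\,u(u-1)^2$$
for some $\zeta>0$. Since $f'''<0$, we have $f\le g$. With $B$ as in Lemma 4,
$$\mathbb Ef(Y)\le\mathbb Eg(Y)\le\mathbb Eg(B)=\mathbb Ef(B).$$
Lemma 4 now gives (13).

Finally, the better of $T_-$ and $T_+$ does at least as well as any random choice between them. This gives the bound on $\Pi_1$. ∎

## Appendix B: Proof of Theorem 2

We again use normalized units. Let $c$ be the common price, and order the leasing channels by decreasing gain, so that $\phi_1\ge\phi_2\ge\cdots$. For integer $j$, put
$$\Psi_j(\nu)=\nu P+\sum_{i\le j}(\phi_i(\nu)-c),\qquad y_j(\nu)=\sum_{i\le j}x_i(\nu).$$
Extend both to real $j\in[0,|\mathcal B^l|]$ by linear interpolation. Then $\Psi=\max_j\Psi_j$. The function
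$$F_\xi(j)=\inf_{\nu>0}\{\Psi_j(\nu)+\phi_\xi(\nu)\}$$
is concave in $j$, being an infimum of concave functions. By (2), at an integer $j$ it is the best net rate from $j$ leased channels.

**Step 1: a scalar summary.** Let $\lambda^*$ minimize $\Psi+\phi_\xi$, and put $X^*=x_\xi(\lambda^*)$. We claim that $X^*$ lies between the quantities $s$ and $X$ of (5).

The function $\Psi(\nu)$ is convex in $\ln\nu$. In that variable it has subgradient $s$ at $\lambda$ and subgradient $X^*$ at $\lambda^*$. Also $x_\xi$ is nonincreasing. So $\lambda^*>\lambda$ implies $s\le X^*\le X$, and $\lambda^*<\lambda$ implies $X\le X^*\le s$. If $\lambda^*=\lambda$, then $X^*=X$.

**Step 2: a lease for each forecast.** For $a>0$, let $\lambda_a$ minimize $\Psi(\nu)-a\ln\nu$. As in Section 5.2, there is a real $j(a)$ such that
$$\Psi_{j(a)}(\lambda_a)=\Psi(\lambda_a),\qquad \lambda_aP=a+y,\qquad\text{where }y=y_{j(a)}(\lambda_a).$$
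It does not depend on $\xi$. Put
$$H=\Psi(\lambda_a)+\phi_\xi(\lambda^*)-X^*\ln(\lambda_a/\lambda^*).$$
The subgradient inequality at $\lambda^*$ gives
$$\max_jF_\xi(j)\le\Psi(\lambda^*)+\phi_\xi(\lambda^*)\le H.$$
Apply (1) to the leased channels at $\lambda_a$ and to $\xi$ at $\lambda^*$. This gives
$$F_\xi(j(a))\ge H+\inf_{u>0}\{(a+y)(u-1)-(X^*+y)\ln u\}.$$
By (3) and (7),
$$\max_jF_\xi(j)-F_\xi(j(a))\le\psi_{a+y}(X^*+y)\le\psi_a(X^*).$$

By concavity, one of $\lfloor j(a)\rfloor$ and $\lceil j(a)\rceil$ either has value at least $F_\xi(j(a))$ or is an optimal integer. So a menu containing both sizes has regret at most $\psi_a(X^*)$.

**Step 3: choosing the forecasts.** Fix an integer $J\ge2$, and let $r_i=i/(J-i)$ for $0\le i\le J-1$. Use all forecasts $a$ with $\sqrt a=\sqrt s\pm r_i>0$. The menu has at most $4J-2$ sizes. For $i\le J-2$,
$$r_{i+1}-r_i=\frac J{(J-i)(J-i-1)}\le\frac{2(1+r_i)^2}J.$$

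Put $\rho=\sqrt{X^*}-\sqrt s$ and $\Delta=|\sqrt X-\sqrt s|$. Step 1 gives $|\rho|\le\Delta$. By (7),
$$\psi_a(X^*)\le\big(\sqrt{X^*}-\sqrt a\big)^2\big(1+\sqrt{X^*/a}\big)^2.\tag{14}$$

- If $\rho<J-1$, take the smallest forecast strictly above $X^*$. Then $\sqrt a-\sqrt{X^*}\le2(1+|\rho|)^2/J$. Inside the grid this is the spacing bound. Below the grid it follows from $1+|\rho|\ge J$.
- If $\rho\ge J-1$, take the largest forecast. Then $0\le\sqrt{X^*}-\sqrt a\le\rho$ and $1\le\sqrt{X^*/a}\le\rho/(J-1)$.

In both cases (14) is at most $16(1+\Delta)^4/J^2$.

If $s=0$, then $\Delta=0$. Otherwise, (6) gives the Chernoff bound $e^{-\psi_s(z)}$ for each tail of $X$. Since $\psi_s(z)\ge(\sqrt z-\sqrt s)^2$, we have $\Pr(\Delta\ge r)\le2e^{-r^2}$. Hence
$$\mathbb E(1+\Delta)^4\le1+8\int_0^\infty(1+r)^3e^{-r^2}dr<35.$$
The expected regret is therefore at most $560/J^2$.

For $k\ge6$, take $J=\lfloor(k+2)/4\rfloor\ge k/5$. For $k\le5$, use Theorem 1. Thus $C=14000$ suffices. ∎

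## Appendix C: Proof of Theorem 3

We use the original units. Let $m$ be a large integer, let $P=1$, and give every channel gain $h$. The leasing band has $m$ channels at price $c=\ln(h/m)-1$. The sensing band has $\lfloor m(m-m^{2/3})/b\rfloor$ independent blocks of $b$ channels. Each block is entirely idle with probability $1/m$, and entirely busy otherwise. Sensing is free and perfect, so sensing everything is optimal for every operator.

Let $N$ be the number of idle channels, and let $\mu=\mathbb EN=m-m^{2/3}+O(1)$. Leasing $j$ channels gives the net rate
$$(N+j)\ln\Big(1+\frac h{N+j}\Big)-cj=cN+m-\psi_m(N+j)+o(1)$$
as $h\to\infty$ with $m$ fixed. The left side is read as zero when $N+j=0$. The error is uniform, since $N$ and $j$ take finitely many values. Therefore
$$\lim_{h\to\infty}(\Pi_\infty-\Pi_k)=\min_{|\mathcal M|\le k}\mathbb E\min_{j\in\mathcal M}\psi_m(N+j)-\mathbb E\psi_m^+(N).\tag{15}$$

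Now let $m\to\infty$. By (7),
$$\mathbb E\psi_m^+(N)\le\frac{\mathbb E(N-\mu)^4}{m(m-\mu)^2}=O(m^{-1/3}).$$

For the first term of (15), the central limit theorem gives $(N-\mu)/\sqrt{bm}\Rightarrow G$, where $G$ is standard Gaussian. Also $\psi_m(m+u\sqrt{bm})\to bu^2/2$ locally uniformly, and $\psi_m$ increases away from $m$.

Take minimizing menus $\{j_1,\ldots,j_k\}$. Pass to a subsequence on which each $(m-\mu-j_i)/\sqrt{bm}$ converges to some $g_i\in[-\infty,\infty]$. By Skorokhod's representation and Fatou's lemma, the lower limit of the first term along this subsequence is at least
$$\frac b2\,\mathbb E\min_i(G-g_i)^2.$$
A standard Gaussian variable has distortion-rate function $e^{-2R}$ at rate $R$ nats. Hence every quantizer with at most $k$ levels has mean squared error at least $1/k^2$ [12]. Choosing $m$ large, and then $h$ large, proves the theorem. ∎

## Appendix D: Proof of Theorem 4

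**(a)** Define virtual queues by $Z_i(0)=0$ and $Z_i(t+1)=(Z_i(t)-\eta_i)^++\chi_i(t)$. Let $\Lambda=\frac12(Q^2+\sum_iZ_i^2)$, and write $\mathbb E_t$ for expectation given the history before slot $t$. Rates and demands are bounded. Squaring the queue recursions therefore gives a constant $D$, independent of $V$, such that
$$\mathbb E_t[\Lambda(t+1)-\Lambda(t)-VR]\le D+\mathbb E_t\Big[Q(OA-r)+\sum_iZ_i(\chi_i-\eta_i)-VR\Big].\tag{16}$$

After observing the network state, our policy minimizes the conditional expectation of the last bracket over all decisions with a menu of at most $k$ leases. If the best retail price is not attained, it comes within $1$ of the infimum. It admits nothing when $Q>Vq_{\max}$, which is consistent with this minimization. By induction, $Q\le Vq_{\max}+A_{\max}$.

Fix a sensing plan. If $Q>0$, the terms that depend on leasing and power equal $-Q\,\mathbb EF$, with $c_i=VC^l/Q$. By Theorems 1 and 2, the minimum over menus is within $Q\Gamma_k$ of the minimum under late leasing. If $Q=0$, leasing nothing is optimal for both operators.

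We now use the standard optimality of stationary policies [13, Thm. 4.5], as in [1, App. B]. For every $\delta>0$, some randomized late-leasing policy that ignores previous slots satisfies
$$\mathbb ER\ge\overline R_\infty^*-\delta,\qquad \mathbb E[OA-r]\le\delta,\qquad \mathbb E\chi_i\le\eta_i+\delta.$$
Here an action includes the rule that maps sensing outcomes to leases and powers. Comparing with this policy in (16) and letting $\delta\to0$ gives
$$\mathbb E_t[\Lambda(t+1)-\Lambda(t)-VR]\le D+1+\Gamma_k(Vq_{\max}+A_{\max})-V\overline R_\infty^*.$$
Summing over $n$ slots yields
$$\frac1n\sum_{t<n}\mathbb ER(t)\ge\overline R_\infty^*-q_{\max}\Gamma_k-\frac{D+1+\Gamma_kA_{\max}}V.$$

Since profit per slot is bounded, the same sum gives $\mathbb EZ_i(n)^2=O(n)$. Also $\sum_{t<n}\chi_i(t)\le n\eta_i+Z_i(n)$, so the collision constraints hold. Letting $V\to\infty$ gives the bound on $\overline R_\infty^*-\overline R_k^*$.

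**(b)** Repeat the network of Theorem 3 in every slot, with leasing price $q_{\max}c$. There are no collisions. Let demand be zero at price $q_{\max}$. At every lower price, let it be a constant that exceeds the largest possible service rate.

A stable queue cannot admit more than it serves on average, so $\overline R_k^*\le q_{\max}\Pi_k$. The late operator approaches $q_{\max}\Pi_\infty$ by charging just below $q_{\max}$ and admitting at random, at a rate just below its mean service rate. Theorem 3 completes the proof. ∎
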